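\documentclass{svproc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter
\title{The Entropy of Piecewise H\"older Graphon Models to Linear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, with error $o(n)$, the entropy of the random graph on $n$ nodes generated by a piecewise H\"older graphon $W$ whose discontinuities locate the nodes. The jumps may have any height, and may lie on arbitrary hyperplanes or on curved hypersurfaces. In latent dimension $d$, and for H\"older exponent above $1/2$, the entropy is $\binom n2\iint h(W)+dn\log n+cn+o(n)$. The constant $c$ depends only on the jumps, and we express it through a Poisson model that does not involve $n$. The main step is a scaling identity which shows that distant nodes are of no help in locating a given node.

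\keywords{network entropy, graphon, graph compression, boundary irrelevance, cavity method}
\end{abstract}

\section{Introduction}

The entropy of a random graph determines the least expected length of a lossless code for it. For a graph sampled from a graphon, Janson \cite{janson} found the term of order $n^2$, which is the cost of the edges when the latent positions are known. What remains is the cost of the latent geometry. Loehde-Woolard and Meyer \cite{lm} bounded it by $O(n\log n)$ for piecewise H\"older graphons with polytope domain. They were led to this by asking how discontinuities affect the entropy, and they left open whether a stronger convergence result holds. We show that, when the discontinuities locate the nodes, they determine the next two terms completely. The first is $dn\log n$, whatever the heights of the jumps. The second is $cn$, where $c$ comes from an inference problem in which each node interacts with the few others that lie almost exactly across a jump from it. Thus the optimal code length is identified to within $o(1)$ per node. There are two obstacles. For jumps of general height the posterior law of the positions is not log-concave, so one must exclude the coexistence of several phases, which does occur in related sparse models \cite{gu}. Also, flat jumps create many short cycles of interacting nodes. We overcome the first with a scaling identity, and the second by combining that identity with Han's inequality and the amenability of the affine group.

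Section~\ref{sec:back} gives the definitions and earlier results. Section~\ref{sec:main} states the main theorem and applies it to polytope domains and to geometric graphs. Section~\ref{sec:disc} lists what is left open. The theorem is proved in Appendix~\ref{app}.

\section{Background}\label{sec:back}

Logarithms are natural, $h(p)=-p\log p-(1-p)\log(1-p)$, and $\gamma$ is Euler's constant. The latent space is $\Omega=[0,1]^d$ with $d\ge1$. \emph{Area} means the Hausdorff measure $\Ha^{d-1}$, which is counting measure when $d=1$.

\subsection{Graphons with Jumps}

Let $W:\Omega^2\to[0,1]$ be symmetric and measurable. To sample $G=G(n,W)$, take independent uniform points $X=(X_1,\dots,X_n)$, and then independent edge indicators $E_{ij}\sim\mathrm{Bernoulli}(W(X_i,X_j))$ for $i<j$.

We allow two kinds of discontinuity. First, $\Omega$ may be cut by finitely many hyperplanes into open \emph{chambers}, as in a block model. Second, there is an \emph{interface} $\Sigma$. It is the union of a finite family, closed under exchanging $x$ and $y$, of distinct pieces
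\[\Sigma_l=\{(x,y)\in\Omega^2:g_l(x,y)=0\}.\]
Here $g_l\in C^1(\rr^{2d})$, and neither $\nabla_xg_l$ nor $\nabla_yg_l$ vanishes on $\Sigma_l$. For $x$ in the open cube, the \emph{slice} $\Sigma_l^x$ is $\{y:(x,y)\in\Sigma_l\}$. A piece is \emph{flat} if $g_l$ is affine. It is \emph{curved} if each slice $\Sigma_l^x$ meets every hyperplane, and every slice $\Sigma_k^{x'}$ with $(k,x')\ne(l,x)$, in a set of area zero. For example, $|x-y|=\tau$ is curved when $d\ge2$.

\begin{definition}
The graphon $W$ is \emph{admissible} if the following hold.
\begin{description}
\item[(A1)] Each piece of $\Sigma$ is flat or curved.
\item[(A2)] For some $\alpha\in(1/2,1]$, the functions $\sqrt W$ and $\sqrt{1-W}$ are $\alpha$-H\"older, with a common constant, on each connected component of $(\Omega'\times\Omega'')\setminus\Sigma$, for all chambers $\Omega',\Omega''$.
\item[(A3)] There is $\kappa:\Omega\to(0,1]$ with $\log\kappa$ integrable such that, for almost all $x,x'$,
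\[\int_\Omega\big(W(x,y)-W(x',y)\big)^2\dd y\ge\kappa(x)\,|x-x'|.\]
\end{description}
\end{definition}

The H\"older variation contributes only $O(|x-x'|^{2\alpha})$ to this integral. So (A3) asks that different points have different rows $W(x,\cdot)$, and that moving $x$ in any direction moves some jump. At almost every point of $\Sigma$ there is a single piece, a unit normal $(a,b)\in\rr^d\times\rr^d$, and a limit of $W$ from each side.

\subsection{Known Results on Entropy}

Conditioning on $X$ gives
\begin{equation}\label{eq:split}
H(G)=\binom n2\iint_{\Omega^2}h(W)+I(X;G),
\end{equation}
so the question is the size of the mutual information $I(X;G)$.

\begin{proposition}[Janson, {\cite[Theorem D.5]{janson}}]
For every graphon, $I(X;G)=o(n^2)$.
\end{proposition}

Janson's proof conditions on a discretization of the positions. This was made quantitative for H\"older connection functions by Baker et al.\ (see \cite[Proposition 4]{lm} and also \cite{baker}), and then for discontinuous graphons. A graphon has \emph{polytope domain} if $\Omega^2$ is partitioned into finitely many convex polytopes on each of which it is H\"older.

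\begin{proposition}[Loehde-Woolard and Meyer, \cite{lm}]\label{prop:lm}
If $W$ is piecewise H\"older with polytope domain, then $\Delta_n:=I(X;G)/\binom n2=O(\log n/n)$.
\end{proposition}

For the stochastic block model, $I(X;G)=O(n)$ \cite{abbe}. The order $n\log n$ is attained by hard geometric graphs.

\begin{proposition}[Vippathalla, Coon and Badiu, \cite{vcb}]\label{prop:vcb}
The hard random geometric graph of range $\tau>0$ has entropy $(d+o(1))\,n\log n$ on the $d$-dimensional unit torus if $\tau\le1/4$, and on the unit interval ($d=1$) if $\tau\le1/2$.
\end{proposition}

Upper and lower bounds of linear order for the unlabelled version of the one-dimensional model are given in \cite{badiu}.

\subsection{The Local Model}\label{sec:local}

Suppose that each position is known up to a random box of size about $t/n$. The following model, with parameter $t>0$, describes what a typical node sees at that scale.

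Choose a finite set $\Theta$ of pairwise non-parallel unit vectors such that every flat piece has the form $\theta'\cdot y=A(\theta\cdot x)$, with $\theta,\theta'\in\Theta$ and $A$ an affine bijection of $\rr$. A \emph{port} is a pair $(\theta,s)$ with $s\in\theta\cdot\Omega$, and its slice is $\{x\in\Omega:\theta\cdot x=s\}$. The ports of a point $x$ are the pairs $(\theta,\theta\cdot x)$. The flat piece above \emph{links} $(\theta,s)$ to $(\theta',A(s))$ whenever both are ports. An \emph{orbit} is a connected component of this graph of ports.

Each node $v$ of the model has a \emph{type} $x_v\in\Omega$. It also has an independent box $[0,L_v]=\prod_k[0,L_{v,k}]$, whose sides are independent with density $\ell e^{-\ell}$, and a hidden point $U_v$ uniform in the box. The root $o$ has a uniform type. Independently, every node $v$ has children of two kinds.

\begin{description}
\item[Pairs.] For each curved piece, take a Poisson process on $\Sigma_l^{x_v}\times\rr$ of intensity $t|b|^{-1}\Ha^{d-1}(\mathrm dy)\dd r$. A point $(y,r)$ is a child $v'$ of type $y$ and \emph{offset} $r$. The \emph{gap} between $v$ and $v'$ is $r+a\cdot U_v+b\cdot U_{v'}$.

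\item[Sheets.] The node $v$ founds a sheet at each port of $x_v$, except the port at which $v$ was born, if any. For each port in the orbit of the founding port, take a Poisson process on its slice times $\rr$, of intensity $t\,\Ha^{d-1}(\mathrm dy)\dd r$. A point $(y,r)$ is a child of type $y$ and offset $r$, born at that port. The sheet consists of these children and of $v$, which sits at the founding port with offset $0$. Any two members $v_1,v_2$ at linked ports $(\theta_1,s)$ and $(\theta_2,A(s))$ have the gap
\[(r_2+\theta_2\cdot U_{v_2})-A'\,(r_1+\theta_1\cdot U_{v_1}),\]
where $A'$ is the slope of $A$.
\end{description}

Each gap carries a conditionally independent Bernoulli \emph{label}. Its parameter is the limit of $W$ at the two types, from the side of $\Sigma$ given by the sign of the gap. The types, offsets and boxes form the \emph{environment}. Let $F_k$ be the distribution function of the $k$th coordinate of $U_o$, given the environment and all labels, and set
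\begin{equation}\label{eq:w}
w(t)=\sum_{k=1}^d\E\int_\rr h(F_k(r))\dd r.
\end{equation}
This measures the spread of the posterior of the root. Without labels it would equal $d$, so $0\le w(t)\le d$ by concavity of $h$.

\section{Expansion of the Entropy for Piecewise H\"older Graphons}\label{sec:main}

\begin{theorem}\label{thm}
If $W$ is admissible, then
\[H(G(n,W))=\binom n2\iint_{\Omega^2}h(W)+dn\log n+c(W)\,n+o(n),\]
where
\begin{equation}\label{eq:c}
c(W)=d(\gamma-1)+\int_0^1\frac{d-w(t)}t\dd t-\int_1^\infty\frac{w(t)}t\dd t
\end{equation}
and both integrals are finite. In particular, $c(W)$ depends only on the interface and on the one-sided limits of $W$ along it.
\end{theorem}

We describe the proof here and give it in full in Appendix~\ref{app}. Like \cite{janson,lm}, we reveal a cell containing each position. Our cells have Poisson walls and size $t/n$, which is the scale at which a discontinuous likelihood locates a parameter \cite{ih}. For small $t$ the graph adds almost no information to the cells, and for large $t$ the cells add almost none to the graph. We integrate between these extremes, as in the area theorems of coding theory \cite{mmu}. The derivative is the uncertainty in one position. It lies between $w(t)$ and a quantity $w^+(t)$, defined in the same way but with the positions of arbitrarily distant nodes revealed.

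This reduction to \emph{boundary irrelevance} follows the treatment of the sparse block model by Abbe, Cornacchia, Gu and Polyanskiy \cite{acgp}. There the property holds for two symmetric communities \cite{yu} and can fail for more \cite{gu}. Our proof of it rests on the fact that a jump looks the same at all scales. After an approximation of $W$, this gives an identity
\[w+e=d=w^++e^+,\]
analogous to the virial identity of statistical mechanics. Here $e$ and $e^+$ are the rates at which the information in the labels grows when the uncertainty of every node is dilated. We show that revealing distant positions can only decrease each of the two terms. Their sum is fixed, so neither changes.

\subsection{Entropy of Graphons with Polytope Domain}

Let $W$ have polytope domain. Take the hyperplanes spanned by the facets, together with their mirror images. Those that involve only one of $x,y$ define the chambers, and the others are flat pieces. Hence (A1) holds for every polytope domain. Condition (A2) holds if the exponents exceed $1/2$ and, on each polytope, $W$ is constant or bounded away from $0$ and $1$. Under (A3), Theorem~\ref{thm} sharpens Proposition~\ref{prop:lm} to
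\[\Delta_n=\frac{2d\log n+2c(W)+o(1)}n .\]
For piecewise constant graphons, (A3) follows from a familiar condition. Call $W$ \emph{twin-free} if $x\mapsto W(x,\cdot)\in L^2$ is injective outside a null set.

\begin{corollary}
Theorem~\ref{thm} applies to every twin-free piecewise constant graphon with polytope domain.
\end{corollary}

\begin{proof}
Let $\rho(x,x')$ be the integral in (A3). Let $\kappa(x)$ be the infimum of $\min(1,\rho(x,x')/|x-x'|)$ over $x'\neq x$ in the chambers. The function $\rho$ is a linear combination of volumes of polytopes with fixed normals, so it is piecewise polynomial and $\kappa$ is semialgebraic. By \L ojasiewicz's inequality, $\log\kappa$ is integrable unless $\kappa$ vanishes on an open set $V$.

Suppose that it does. Shrink $V$ so that the slices of the partition have constant combinatorial type over it. Consider the vectors $a$ of the facets across which the row jumps. They span $\rr^d$, since otherwise the rows would be constant along lines in $V$. Moving $x$ by a small vector $u$ moves such a facet by a multiple of $a\cdot u$. So $\rho(x,x+u)/|u|$ is locally bounded below, and the infimum is approached away from $x$.

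Extend the rows by $L^2$-continuity to the closure of each chamber. Each $x\in V$ then has the same row as some $x'\ne x$, which we choose semialgebraically. On a smaller open set, $x\mapsto x'$ uses a single chamber and is injective. On a still smaller one it is a diffeomorphism onto a disjoint open set. This contradicts twin-freeness.\qed
\end{proof}

\subsection{Entropy of Geometric Graphs with Discontinuous Connection Functions}

\begin{corollary}
Let $W(x,y)=p(\|x-y\|)$, where $p$ is non-increasing with finitely many jumps, and $\sqrt p$ and $\sqrt{1-p}$ are H\"older with exponent above $1/2$ between the jumps. Theorem~\ref{thm} applies in each of these cases:
\begin{enumerate}
\item the norm is the maximum norm, $d\ge1$, and $p$ jumps at some $\tau\in(0,1/2]$;
\item the norm is Euclidean, $d\ge2$, and $p$ jumps at some $\tau\in(0,\sqrt d/2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
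The interface is flat in the first case and curved in the second, and (A2) is clear. The rows of $x$ and $x'$ differ by at least the height of the jump on the symmetric difference of their $\tau$-balls in $\Omega$. It suffices to bound the volume of this set below by a constant times $|x-x'|$. In the first case the volume is at least $\tau^{d-1}\min(\tau,|x_k-x_k'|)$ for every $k$.

In the second case, the sphere of radius $\tau$ about any $x\in\Omega$ meets the open cube in a set $S_x$ of positive area. So the volume is continuous, and positive for $x\ne x'$. If both points tend to $x$ and the direction between them tends to $u$, the lower limit of the ratio of volume to distance is at least $\int_{S_x}|u\cdot\mathbf n|>0$, where $\mathbf n$ is the unit normal. Compactness finishes the proof.\qed
\end{proof}

For instance, if a fading connection function is cut off at range $\tau$, then $c(W)$ depends only on the norm, $d$, $\tau$ and the value just before the cutoff. The term $dn\log n$ is the same as for the hard model in Proposition~\ref{prop:vcb}, however small that value is.

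\section{Concluding Discussion}\label{sec:disc}

For an admissible graphon, the continuous part of $W$ enters the entropy only through Janson's term, up to $o(n)$. Several questions remain. We have no closed form for \eqref{eq:c}, have not evaluated it numerically, and give no rate for the error. Condition (A3) excludes graphons with directions that no jump detects, such as block models and smooth graphons. Condition (A1) excludes non-affine jump curves in dimension one, where the links between ports need not be amenable. Finally, the proof does not provide an efficient code attaining the entropy.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

Constants $C$ depend on $W$, and in Section~\ref{app:scale} also on $t$. Condition (A3) is used only in Lemma~\ref{lem:coarse}. We need two formulas for a Poisson process $\Pi$ of intensity $s\mu$ \cite[Chapters 4 and 19]{lp}. The first is Mecke's formula,
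\[\E\sum_{p\in\Pi}f(p,\Pi\setminus p)=s\int\E f(p,\Pi)\,\mu(\mathrm dp).\]
The second says that if $\mu$ is finite and $|f(\Pi)|\le C(1+|\Pi|)$, then
\begin{equation}\label{eq:russo}
\frac{\mathrm d}{\mathrm ds}\E f(\Pi)=\int\E[f(\Pi\cup p)-f(\Pi)]\,\mu(\mathrm dp).
\end{equation}

\subsection{A Random Discretization}

Put $\delta=t/n$. For each node and each axis, take an independent Poisson process of \emph{walls} on $\rr$, of rate $1/\delta$. The distances from $X_i$ to its nearest walls are independent exponentials. So the box that they enclose is $X_i+\delta([0,L_i]-U_i)$, where $(L_i,U_i)$ is distributed as in the local model and is independent of $X_i$.

The \emph{cell} of $i$ is the intersection of this box with the chamber of $X_i$. Let $Q_i$ consist of the walls and the cell of $i$. Given $Q=(Q_i)$, the positions are independent and uniform on their cells. With $\Psi_n(t)=I(X;G\mid Q)/n$, the chain rule gives
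\begin{equation}\label{eq:chain}
\frac1nI(X;G)=I(X_1;Q_1)+\Psi_n(t)-\frac1nI(X;Q\mid G).
\end{equation}
Let $\N$ be the graph of pairs $ij$ for which the product of the closed cells meets $\Sigma$. Write $E_\N$ for the edge indicators of these pairs, and $\ell_{ij}=|L_i|+|L_j|$.

\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item[(a)] $I(X_1;Q_1)=d\log(1/\delta)+d(\gamma-1)+o(1)$ as $\delta\to0$.
\item[(b)] If $ij\in\N$, then $\min_l|g_l(X_i,X_j)|\le C\delta\ell_{ij}$. Given $X_i,L_i,L_j$, this event has probability at most $C\delta\ell_{ij}$.
\item[(c)] Given a value of $Q$ with $ij\notin\N$, the mutual information between $X$ and $E_{ij}$ is at most $C(\delta\ell_{ij})^{2\alpha}$.
\item[(d)] For fixed $t$, $\Psi_n(t)=I(X;E_\N\mid Q)/n+o(1)\le Ct+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The box meets the boundary of a chamber with probability $o(1)$, so the chamber adds $o(1)$. The box contributes $-\E\log\mathrm{vol}(\text{box}\cap\Omega)$. For $\delta\le1$, the $k$th side of this set, divided by $\delta$, lies between $\min(U_{1,k},L_{1,k}-U_{1,k},1/2)$ and $L_{1,k}$, and it tends to $L_{1,k}$. Use dominated convergence and $\E\log L_{1,k}=1-\gamma$.

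(b) The $g_l$ are Lipschitz on $\Omega^2$. Since $\nabla_yg_l\ne0$ on $\Sigma_l$, compactness gives $\mathrm{vol}\{y\in\Omega:|g_l(x,y)|\le\eps\}\le C\eps$ uniformly in $x$.

(c) By (A2), $\sqrt W$ and $\sqrt{1-W}$ oscillate by at most $\eps=C(\delta\ell_{ij})^\alpha$ on the product of the cells. Let $\overline W$ be the mean of $W$ there. As $W-\inf W\le2\eps\sqrt W$, we have $\mathrm{Var}\,W\le4\eps^2\overline W$, and likewise $\mathrm{Var}\,W\le4\eps^2(1-\overline W)$. Bounding relative entropy by $\chi^2$, the information is at most $\mathrm{Var}\,W/(\overline W(1-\overline W))\le8\eps^2$.

(d) The indicators are independent given $X$, so information is subadditive over them. Those outside $\N$ contribute $O(n^{2-2\alpha})=o(n)$ by (c), and $\E|\N|\le Ctn$ by (b).\qed
\end{proof}

\begin{lemma}\label{lem:coarse}
$\lim_{t\to\infty}\limsup_{n\to\infty}I(X;Q\mid G)/n=0$.
\end{lemma}

\begin{proof}
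We first locate one node from $m$ nodes of known position, by a variational argument in the style of \cite{ho,zhang}. Add a node $0$, and put $Z_m=(X_j,E_{0j})_{1\le j\le m}$ and $J_m=I(X_0;Z_m)$. Reveal the cell of $X_0$ at scale $1/m$. The proof of Lemma~\ref{lem:cells} gives
\[J_m\le d\log m+C+Cm(m^{-1}+m^{-2\alpha})\le d\log m+C.\]

Let $\pi$ be the law of $X_0$ given $Z_m$, and let $X'$ be a conditionally independent sample from $\pi$. Let $P_x$ be the probability of the observed indicators when $X_0=x$. Apply the inequality $\int f\dd\pi\le D(\pi\|\mathrm{vol})+\log\int_\Omega e^f$ to
\[f(x)=\tfrac12\log(P_x/P_{X_0})+\tfrac m4\kappa(X_0)|x-X_0|,\]
and take expectations. The first part of $f$ contributes zero on the left, because $(X',Z_m)$ and $(X_0,Z_m)$ have the same law. Since $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-(p-q)^2/2$, condition (A3) gives
\[\E\Big[\int_\Omega e^f\,\Big|\,X_0\Big]\le\int_{\rr^d}e^{-m\kappa(X_0)|u|/4}\dd u\le C(m\kappa(X_0))^{-d}.\]
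By Jensen's inequality, $\frac m4\E[\kappa(X_0)|X'-X_0|]\le J_m-d\log m+C$. Hence
\begin{equation}\label{eq:single}
|J_m-d\log m|\le C,\qquad\E[\kappa(X_0)|X'-X_0|]\le C/m.
\end{equation}

Take $t>1$, $m=\lceil n/\sqrt t\,\rceil$ and $\eta=I(X_0;Q_0\mid Z_m)$. Given $X'$ and the walls, the cell of $X_0$ is determined by its chamber and by the signed numbers $N_k$ of walls between $X'$ and $X_0$ on each axis. By \eqref{eq:single}, $X'-X_0\to0$ in probability, so the chamber costs $o(1)$ by Fano's inequality. Next, Jensen's inequality and $\log(1+uv)\le\log(1+u)+v$ give
\[\E\log(1+|N_k|)\le\E\log\Big(1+\frac{|X'-X_0|}\delta\Big)\le\E\log\Big(1+\frac{t^{-1/4}}{\kappa(X_0)}\Big)+Ct^{-1/4}.\]
The right side tends to $0$ as $t\to\infty$. For every $s>1$,
\[H(N_k)\le s\E\log(1+|N_k|)+\log\sum_{j\in\mathbb Z}(1+|j|)^{-s}.\]
Letting $t\to\infty$ and then $s\to\infty$ shows that $\lim_t\limsup_n\eta=0$.

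Now let $S=\{1,\dots,m\}$. Subadditivity of entropy gives $I(X;Q\mid G,X_S)\le(n-m)\eta$. By independence of the positions,
\begin{align*}
I(X_S;G,Q)&\le\sum_{i\in S}I(X_i;G,Q\mid(X_j)_{j\ne i})\le m(J_{n-1}+\eta),\\
I(X_S;G)&=\sum_{i\in S}I(X_i;G\mid(X_j)_{j<i})\ge\sum_{k=1}^{m-1}J_k\ge m(d\log m-C).
\end{align*}
Therefore $I(X;Q\mid G)\le n\eta+m(d\log(n/m)+C)$, which proves the lemma.\qed
\end{proof}

\subsection{Convergence to the Local Model}

In the local model, join two nodes if they have a gap whose sign is not determined by the environment. This defines a locally finite graph $\N_\infty$, and only labels of its edges are informative.

Let $\pi_o^-$ be the posterior of $U_o$ used in \eqref{eq:w}. By martingale convergence, it is the limit of the posteriors that use only the labels within distance $k$ of $o$. Let $\pi_o^+$ be the backward martingale limit of the posteriors that use all labels, together with all $U_v$ at distance at least $k$. Any other exhaustion by finite sets gives the same two limits. Define $w^\pm(t)$ by \eqref{eq:w} using $\pi_o^\pm$. Then $w^+\le w^-=w$.

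\begin{lemma}\label{lem:local}
For every $K>0$,
\[\int_0^K\frac{d-w^-(t)}t\dd t\le\liminf_n\Psi_n(K)\le\limsup_n\Psi_n(K)\le\int_0^K\frac{d-w^+(t)}t\dd t.\]
\end{lemma}

\begin{proof}
A new wall for node $i$, at height $s$ on axis $k$, reveals $\1\{X_{i,k}\le s\}$. So \eqref{eq:russo} gives
\[-\frac tn\frac{\mathrm d}{\mathrm dt}I(X;Q\mid G)=w_n(t):=\frac1\delta\sum_k\int_0^1H(\1\{X_{1,k}\le s\}\mid G,Q)\dd s .\]
Here $0\le w_n\le d$. Comparing \eqref{eq:chain} at $t_0$ and at $K$ gives
\[\Psi_n(K)=\Psi_n(t_0)+\int_{t_0}^K\frac{d-w_n(t)}t\dd t+o(1).\]
By Fatou's lemma and Lemma~\ref{lem:cells}(d), with $t_0\to0$, it suffices to show that all limit points of $w_n(t)$ lie in $[w^+(t),w^-(t)]$.

\emph{The local model has no coincidences.} The measure $|b|^{-1}\Ha^{d-1}(\mathrm dy)\dd x$ is surface measure on $\Sigma$, and both its marginals are absolutely continuous. By induction on the generation, the types almost surely avoid any fixed null subset of $\Omega$, and the pairs of types with a gap avoid any fixed null subset of $\Sigma$. There are countably many compositions of link maps, and two different ones agree at no more than one point. Hence, almost surely, all chains of links from a founding port to a given port $\omega$ compose to the same affine map $A_\omega$. Similarly, two ports of one node lie in different orbits, since otherwise its type lies on one of countably many fixed hyperplanes.

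List the nodes with parents before children. Given the earlier nodes, each new type has a density on the slice where it is born. That slice meets each hyperplane in zero area, unless it is contained in the hyperplane. So the ports at which the new node founds sheets avoid all earlier orbits, and different sheets have disjoint orbits. If $d\ge2$, the types are also distinct.

With the definition of a curved piece, this shows that any two of the slices used in the construction meet in zero area. It also shows that a pair of types lies on $\Sigma$ only if the two nodes have a gap. Indeed, on a curved piece the later node must have been born on that slice of the earlier one, and on a flat piece the two ports lie in the same sheet.

\emph{Convergence of neighbourhoods.} Fix $k$ and $R$. Starting from node $1$, imitate the construction for $k$ generations. At a node $i$, reveal all points in the shells $\{y:|g_l(X_i,y)|\le R\delta\}$ of the curved pieces. For a sheet founded by $i$ in direction $\theta$, reveal all points in the slabs
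\[\{y:|\theta'\cdot y-A_\omega(\theta\cdot X_i)|\le R\delta\},\]
where $\omega$ is a port within $k$ links of the founding port and $\theta'$ is its direction.

Each region has volume $O(\delta)$, and the points not yet revealed are independent and uniform outside the revealed regions. Inductively, a new region overlaps the earlier ones in volume $o(\delta)$, because the limiting slices meet in zero area. Since $n\delta=t$, the coarea formula and the Poisson limit of the binomial show that its points, with the transverse coordinate divided by $\delta$, converge to the Poisson process of Section~\ref{sec:local} in the corresponding window. Measuring offsets between the corners $X_i-\delta U_i$ shifts them by functions of the marks $U_i$, which preserves Lebesgue intensity.

By Lemma~\ref{lem:cells}(b), the expected number of paths of length at most $k$ from $1$ in $\N$ that contain a node with $|L|>R'$ tends to $0$ as $R'\to\infty$, uniformly in $n$. All other such paths stay in the revealed regions once $R\ge C^kR'$. For a pair of nodes with a gap, $g_l/\delta$ converges uniformly on their rescaled boxes to a nonzero multiple of that gap, and $0$ is almost surely not an endpoint of its range. Other revealed pairs stay away from $\Sigma$. Thus the ball of radius $k$ about $1$ in $\N$ can be coupled to converge to that about $o$ in $\N_\infty$. By (A2), the conditional joint law of its labels and of the variables $U_{i,j}/L_{i,j}$ converges in total variation.

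\emph{The two bounds.} Given $Q$, the quantity averaged in $w_n$ is at most $C|L_1|$, so we may pass to limits. Discarding all indicators except those of $\N$ inside the ball can only increase $w_n$. Letting $n\to\infty$ and then $k\to\infty$ gives $\limsup w_n\le w^-$.

Revealing all positions at distance at least $k$ can only decrease $w_n$. After this, only indicators that touch the interior of the ball matter. By Lemma~\ref{lem:cells}(c), those among them outside $\N$ carry information at most $C\,|\text{ball}|\,n(\delta\max\ell_{ij})^{2\alpha}$. This tends to $0$ in probability, since $\alpha>1/2$ and $\max\ell_{ij}=O(\log n)$ with high probability. Hence $\liminf w_n\ge w^+$.\qed
\end{proof}

\subsection{The Scaling Identity}\label{app:scale}

Call a graphon satisfying (A1) and (A2) \emph{tame} if it is bounded away from $0$ and $1$, and there is a Borel set $S$ of ports with two properties. Deleting $S$ leaves components of bounded size. Both limits of $W$ at $(x,y)\in\Sigma$ equal $1/2$ whenever $x$ has a port in $S$.

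\begin{proposition}\label{prop:tame}
If $W$ is tame, then $w^+(t)=w^-(t)$ for all $t>0$.
\end{proposition}

Throughout this subsection $W$ is tame. Restrict each sheet to the component of its founding port after deleting $S$, and discard it if that port is in $S$. The discarded nodes and their descendants are attached only by uninformative labels, so $\pi_o^\pm$ do not change.

Let $\lambda_\omega$ be the slope of $A_\omega$. Give a member $v$ of a sheet, at port $\omega=(\theta,s)$, the coordinate $z_v=(r_v+\theta\cdot U_v)/\lambda_\omega$. Give the two members of a pair the coordinates $a\cdot U_v$ and $-r-b\cdot U_{v'}$. We call both sheets and pairs \emph{blocks}. In a block the labels depend only on the order of the coordinates $z_v=\rho_v+\xi_v$. Here $\rho_v$ is known, and $\xi_v$ is a linear function of $U_v$ of norm between $1/C$ and $C$. We shall also use the \emph{dilated} coordinates
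\[z_v=\rho_v+\sigma_v\xi_v,\qquad\sigma_v\in[1/2,2].\]
These lie in the intervals of radius $2C|L_v|$ about $\rho_v$. Write $v\sim v'$ if two such intervals meet, and $\deg v$ for the degree in this relation. Labels between other members are uninformative and will be ignored.

In a sheet the intervals form a stationary Poisson process of finite intensity and finite mean length. A given point is uncovered with positive probability, so by ergodicity all clusters of $\sim$ are finite. The part of the model that matters is therefore a locally finite tree of finite clusters.

Define $\pi_v^\pm$ as for the root, but in the model consisting of $v$ and its descendants. Then $\pi_o^\pm$ is the posterior of $U_o$ given the labels of the root's blocks, when the children have independent priors $\pi_v^\pm$. At finite depth this is Bayes' rule. It passes to the limit because label probabilities are bounded below and, given the environment, the children's posteriors have densities bounded uniformly in the depth.

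For a block $f$ of the root, let $\pi_{o,f}^\pm$ be the posterior with $f$ deleted. By construction, and by Mecke's formula for pairs, it has the same law as the posterior of a child of the same type born in a pair, or at the same port of a sheet, respectively. Within $f$ we give the root the prior $\pi_{o,f}^\pm$ and the children the priors $\pi_v^\pm$. The next two lemmas hold for either sign, which we omit.

\begin{lemma}\label{lem:reg}
Let $\beta_v$ be the total variation of the gradient of the density of $\pi_v$ on $\rr^d$. Then $\xi_v$ has density at most $C\beta_v$ under $\pi_v$, and
\begin{equation}\label{eq:beta}
\E[\beta_v\mid x_v,L_v]\le C\Big(1+\sum_k1/L_{v,k}\Big).
\end{equation}
The mutual information between the coordinates and the labels of a cluster is $C^1$ in $(\sigma_v)$. Its partial derivatives $D_v$ satisfy
\begin{equation}\label{eq:dom}
|D_v|\le C(1+\deg v)\,|L_v|\sum_{v'\sim v}\beta_{v'} .
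\end{equation}
\end{lemma}

\begin{proof}
The supremum of a one-dimensional marginal density is at most its total variation, which gives the first claim. Let $P_u(y)$ be the probability of the labels $y$ in the clusters founded by $v$, when $U_v=u$. It changes only when the coordinate of $v$ crosses that of a child. So $\sum_y|\nabla_uP_u(y)|$ is at most $C$ times the sum of the children's coordinate densities at the coordinate of $v$. Integrating over the offsets bounds its expectation by $C$. With $B=[0,L_v]$, Bayes' rule shows that the mean of $\beta_v$ over $y$ is
\[\frac1{\mathrm{vol}\,B}\Big(\mathrm{area}\,\partial B+\int_B\sum_y|\nabla_uP_u(y)|\dd u\Big).\]
This proves \eqref{eq:beta}.

The derivative in $\sigma_v$ of the probability of an ordering is a finite sum of integrals, each of a product of two coordinate densities against a bounded continuous function. Dilation is continuous in $L^2$, so these probabilities are $C^1$. The information is a smooth function of them, since label probabilities are bounded below.

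Split the labels into those involving $v$, denoted $Y_v$, and the others, $Y_{-v}$. In the chain rule only the term
\[I(z;Y_v\mid Y_{-v})=H(Y_v\mid Y_{-v})-H(Y_v\mid z)\]
depends on $\sigma_v$. The law of the ordering moves in total variation at speed at most $C|L_v|\sum_{v'\sim v}\beta_{v'}$. The logarithms of the conditional probabilities of $Y_v$ are bounded by $C\deg v$. This gives \eqref{eq:dom}.\qed
\end{proof}

By \eqref{eq:beta} and Mecke's formula, the right side of \eqref{eq:dom} at the root, summed over its blocks, has finite mean. This justifies the uses of dominated convergence below. Let $D_{o,f}$ be the derivative for the root in block $f$, with all $\sigma_v=1$, and put $e=\E\sum_fD_{o,f}$.

\begin{lemma}\label{lem:virial}
$w+e=d$.
\end{lemma}

\begin{proof}
Write $\xi=a_f\cdot U_o$ for the coordinate of the root in $f$. Let $P_z$ be the likelihood of the labels of $f$ when that coordinate is $z$, and set $\Lambda_f(s)=P_{\xi+s}/P_\xi$. On a bounded range of $s$ this ratio involves finitely many labels, and it is positive and Lipschitz. The offsets are translation invariant, so the law of $\Lambda_f$ does not depend on the true coordinate of the root. In particular, the family $(a_f,\Lambda_f)$ is independent of the centred box $B=[0,L_o]-U_o$.

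The posterior, translated by $-U_o$, has density $\tilde\pi(u)\propto\1_B(u)\prod_f\Lambda_f(a_f\cdot u)$. The divergence theorem for the field $u\,\tilde\pi(u)$ on $B$ gives
\begin{equation}\label{eq:div}
d=\int_{\partial B}(u\cdot\mathbf n)\,\tilde\pi-\sum_f\int_B(a_f\cdot u)\,(\log\Lambda_f)'(a_f\cdot u)\,\tilde\pi(u)\dd u .
\end{equation}

\emph{The boundary term has mean $w$.} The faces of $B$ are the first points of independent Poisson processes of rate one. Inserting a wall on axis $k$ at height $r>U_{o,k}$ conditions the posterior on $\{u_k\le r\}$. That wall then contributes $(r-U_{o,k})F_k'(r)/F_k(r)$. Given $\pi_o$, the point $U_o$ has law $\pi_o$, so $(r-U_{o,k})^+$ has conditional mean $\int_{-\infty}^rF_k$. By Mecke's formula and Tonelli's theorem, the upper face on axis $k$ contributes on average
\[\E\int\frac{F_k'(r)}{F_k(r)}\int_{-\infty}^rF_k(s)\dd s\dd r=-\E\int F_k\log F_k .\]
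The lower face contributes $-\E\int(1-F_k)\log(1-F_k)$. The total is $w$.

\emph{The term of $f$, with its sign, has the same mean as $D_{o,f}$.} For a pair, let $\E$ include the integral over its offset supplied by Mecke's formula. Dilate only the root, by $\sigma$. Let $\nu$ be the law of $\xi$ under $\pi_{o,f}$. The part of the information that depends on $\sigma$ is
\[I(z;Y_o\mid Y_{-o})=I(\xi;Y)+\int M(\sigma\xi)\,\nu(\mathrm d\xi),\]
where $M(s)$ is the value of the left side when the root is known to be at $s$. By translation invariance, the last term has a finite mean independent of $\sigma$. For the same reason,
\[\E I(\xi;Y)=-\E\log\int\Lambda_f(\sigma(\xi'-\xi))\,\nu(\mathrm d\xi'),\]
where the joint law of $(\Lambda_f,\nu,\xi)$ does not depend on $\sigma$. Differentiate inside the expectation and undo the translation. The result is
\[-\E\sum_y\frac{\iint(\xi'-\xi)\,P_{\sigma\xi}(y)\,P'_{\sigma\xi'}(y)\,\nu(\mathrm d\xi)\,\nu(\mathrm d\xi')}{\int P_{\sigma\xi}(y)\,\nu(\mathrm d\xi)} .\]
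With absolute values inside, the sum is at most $C|L_o|\sum_{v\sim o}\beta_v$. It is continuous in $\sigma$, because $\nu$ has a density and $P'$ is bounded. So, by Fubini's theorem, this expression is the derivative of $\E I(\xi;Y)$ at every $\sigma$. At $\sigma=1$ it is the mean of the term of $f$ in \eqref{eq:div}. By \eqref{eq:dom}, the same derivative equals $\E D_{o,f}$.\qed
\end{proof}

\begin{lemma}\label{lem:mono}
$e^-\ge e^+$.
\end{lemma}

\begin{proof}
Take finitely many members of a block, with labels $Y$, and condition on their types, boxes, offsets and priors $\pi_v^-$. Put $T_v=\pi_v^+$. The pairs $(T_v,U_v)$ are independent. The law of $U_v$ is $\pi_v^-$, and its law given $T_v$ is $\pi_v^+$. As $T\to U\to Y$ is a Markov chain, the mean informations for the two choices of prior differ by
\begin{equation}\label{eq:diff}
I(U;Y)-I(U;Y\mid T)=I(T;Y)\ge0 .
\end{equation}

\emph{Pairs.} Let $\Phi^\pm(\sigma,\sigma')$ be the information in a dilated pair, integrated over its offset. It is $C^1$, and rescaling the offset shows that it is homogeneous of degree one. Thus $\partial_1\Phi^\pm+\partial_2\Phi^\pm=\Phi^\pm$ at $(1,1)$. Surface measure on the curved part $\Sigma_c$ of the interface is symmetric in $x$ and $y$. So the pairs contribute
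\[t\int_{\Sigma_c}\E\partial_1\Phi^\pm(1,1)=\frac t2\int_{\Sigma_c}\E\Phi^\pm(1,1)\]
to $e^\pm$. By \eqref{eq:diff}, the contribution to $e^-$ is at least that to $e^+$.

\emph{Sheets.} In each component $O$ of ports, choose the lexicographically first port as base, and measure the slopes $\lambda_\omega$ from it. This multiplies all coordinates by one constant and changes no information. Let $\mu_O$ be the disjoint sum over $\omega\in O$ of $|\lambda_\omega|$ times area on the slice of $\omega$. The types and centres $\rho_v$ of the children form a Poisson process of intensity $t\,\mu_O\otimes\mathrm d\rho$, with independent priors as marks.

Add one member at $\rho=0$, dilate \emph{every} member by $\sigma$, and let $e_O^\pm(\sigma)$ be the mean of the derivative $D$ of the added member, integrated over its type against $\mu_O$. This is continuous in $\sigma$, by Lemma~\ref{lem:reg}. Since $|\lambda_\omega|$ is the Jacobian from the base to $\omega$, the sheets contribute to $e^\pm$ the integral of $e_O^\pm(1)$ over the base ports. It suffices to show that $e_O^-(1)\ge e_O^+(1)$.

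Let $I^\pm_\ell(\sigma)$ be the mean information in the system of Poisson members with $\rho_v\in[0,\ell]$, all dilated by $\sigma$. Its derivative is $\E\sum_vD_v$. Clusters are finite, so Mecke's formula and \eqref{eq:dom} give
\begin{equation}\label{eq:window}
\lim_{\ell\to\infty}\frac{I_\ell^\pm(\sigma)-I_\ell^\pm(1)}\ell=t\int_1^\sigma e_O^\pm(s)\dd s .
\end{equation}
Put $\Gamma_\ell(\sigma)=(I_\ell^-(\sigma)-I_\ell^+(\sigma))/\ell$. By \eqref{eq:diff} this is $\E I(T;Y)/\ell$. It is bounded, because the mean number of informative labels is $O(\ell)$.

For $\sigma\in(1,2]$, keep each member independently with probability $1/\sigma$. Let $V$ be the set kept and $Y_V$ the labels inside it. Since the $T_v$ are independent, the usual proof of Han's inequality gives, for any fixed ordering of the members,
\[I(T_V;Y_V)\le\sum_{v\in V}I(T_v;Y,T_{<v}),\qquad I(T;Y)=\sum_vI(T_v;Y,T_{<v}).\]
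Hence $\E I(T_V;Y_V)\le\E I(T;Y)/\sigma$. Now divide the coordinates of the kept members by $\sigma$. This produces the undilated system, with its original intensity, in the window $[0,\ell/\sigma]$. We have shown that
\[\Gamma_{\ell/\sigma}(1)\le\Gamma_\ell(\sigma).\]
Take lower limits as $\ell\to\infty$ and use \eqref{eq:window}. The term $\liminf_\ell\Gamma_\ell(1)$ cancels, leaving $\int_1^\sigma(e_O^--e_O^+)\ge0$. Divide by $\sigma-1$ and let $\sigma\downarrow1$.\qed
\end{proof}

Lemmas~\ref{lem:virial} and~\ref{lem:mono} give $w^-=d-e^-\le d-e^+=w^+$. As $w^+\le w^-$, Proposition~\ref{prop:tame} follows.

\subsection{Approximation by Tame Graphons}

\begin{lemma}\label{lem:cut}
For every $\eps>0$ there is a finite union $S$ of closed intervals of ports, of total length at most $\eps$, whose deletion leaves components of bounded size.
\end{lemma}

\begin{proof}
We use the following theorem \cite{ow,cfw}. For a nonsingular action of a countable amenable group on a standard measure space, the orbit relation is, outside a null set, an increasing union of Borel equivalence relations $R_m$ with finite classes. The link maps generate a countable solvable group. Its product with a cyclic group permuting $\Theta$ is amenable and acts nonsingularly on $\Theta\times\rr$. Linked ports lie in the same orbit of this action.

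Let $S_0$ consist of the exceptional ports, those with a link leaving their $R_m$-class, and those whose class has more than $N$ elements. The ports have finite total length, and each has finitely many links. So $S_0$ has length less than $\eps/3$ when $m$ and then $N$ are large. Deleting $S_0$ leaves components of size at most $N$.

Choose a finite union of intervals $S_1$ that differs from $S_0$ by length at most $\eps'$. Let $S_2$ be the set of ports in components of size greater than $N$ after deleting $S_1$. Membership in $S_2$ is decided by finitely many compositions of link maps, so $S_2$ is a finite union of intervals. Each of its ports is within $N$ links of $S_0\setminus S_1$, so its length is at most $C_N\eps'$. Take $\eps'$ small, and let $S$ be the closure of $S_1\cup S_2$.\qed
\end{proof}

\begin{lemma}\label{lem:limit}
Under (A1) and (A2), $\Psi_n(K)\to\int_0^K(d-w(t))\dd t/t$ for every $K>0$, and this limit is at most $CK$.
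\end{lemma}

\begin{proof}
Take $S$ from Lemma~\ref{lem:cut}. Choose a Lipschitz $\chi:\Omega\to[0,1]$ that vanishes at all points with a port in $S$, and equals $1$ outside a closed set $Z$ of volume at most $C\eps$. Then
\[W_\eps(x,y)=\tfrac12+(1-2\eps)\,\chi(x)\chi(y)\,\big(W(x,y)-\tfrac12\big)\]
is tame, with the same interface and chambers. Its edge indicators are obtained from those of $W$ by flipping each with probability $\frac12(1-(1-2\eps)\chi(x)\chi(y))$. We mark its quantities by $\eps$.

In the local model the flip probabilities are functions of the environment. Data processing therefore gives $w_\eps\ge w$.

In the finite model, an indicator in $\N$ is flipped with probability $\eps$ unless one of its two cells meets $Z$. By Lemma~\ref{lem:cells}(b), the entropy of the flips in $\N$, given $Q$, is at most $CKn(h(\eps)+\eps)+o(n)$, with $C$ independent of $\eps$. The flips and the new indicators determine the old ones. So Lemma~\ref{lem:cells}(d), Lemma~\ref{lem:local} and Proposition~\ref{prop:tame} give
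\begin{align*}
\limsup_n\Psi_n(K)&\le\int_0^K\frac{d-w_\eps(t)}t\dd t+CK(h(\eps)+\eps)\\
&\le\int_0^K\frac{d-w(t)}t\dd t+CK(h(\eps)+\eps).
\end{align*}
Let $\eps\to0$. The matching lower bound is in Lemma~\ref{lem:local}, and the bound $CK$ is in Lemma~\ref{lem:cells}(d).\qed
\end{proof}

We can now prove Theorem~\ref{thm}. For $K>1$ put
\[c_K=d(\gamma-1)+\int_0^1\frac{d-w(t)}t\dd t-\int_1^K\frac{w(t)}t\dd t .\]
This is finite and non-increasing in $K$. Use \eqref{eq:chain} with $t=K$. Lemmas~\ref{lem:cells}(a) and~\ref{lem:limit} give
\[\frac1nI(X;G)-d\log n=c_K-\frac1nI(X;Q\mid G)+o(1).\]
By Lemma~\ref{lem:coarse}, all limit points of the left side lie in $[c_K-\eta_K,c_K]$, where $\eta_K\to0$ as $K\to\infty$. The left side does not depend on $K$. It therefore converges to a finite limit, which is $\lim_Kc_K=c(W)$. Together with \eqref{eq:split}, this completes the proof.\qed

\end{document}
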